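# A dimension-free cube-root error bound and convergence rates of adaptive hybrid steepest descent algorithms for noisy Gaussian split problems

Claude

*Autonomous unpublished manuscript*

**MSC Classification:** 47J25; 52A22; 60G15; 65K10; 90C25

In this paper, we study split monotone variational inclusion problems whose linear operator $A$ is an $m\times d$ Gaussian matrix and whose second inclusion has a single solution $b$, observed with Gaussian noise of a level between two positive constants. Let $C$ be any compact convex set in a fixed ball. With probability at least $1-\delta$, either the system $x\in C$, $Ax=b$ is inconsistent, or every $x\in C$ lies within $K\|Ax-b\|^{1/3}$ of a solution. The constant $K$ is independent of $C$, $m$ and $d$, even at the feasibility phase transition, and the exponent $1/3$ is optimal. Suppose further that each inclusion separately has a linear error bound and that a solution exists in a fixed ball. Then, under explicit parameter conditions, the inertial algorithms of Zhou, Tan and Li with descent weights $\beta_n$ have error $O(((1+d/m)\beta_n)^{1/6})$. The main tool is a Gaussian inequality for nonexpansive self-mappings of $\mathbb R^d$.

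**KEYWORDS:** adaptive step size, error bound, Gaussian matrix, hybrid steepest descent method, phase transition

## 1 | INTRODUCTION

The split feasibility problem (shortly, SFP) of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed convex sets and $A$ is linear. Byrne [2] solved it by the CQ algorithm, and López et al. [3] found a step size that does not require $\|A\|$. Moudafi [4] extended the SFP to the split monotone variational inclusion problem (shortly, SMVIP):

$$\text{find } x \text{ such that } 0\in f_1(x)+B_1(x)\ \text{ and }\ 0\in f_2(Ax)+B_2(Ax).$$

We denote its solution set by $\Omega$. Zhou, Tan and Li [5] obtained two strongly convergent algorithms for the SMVIP by combining the adaptive step size with Yamada's hybrid steepest descent method [6] and the inertial term of Alvarez and Attouch [7]. Their theorems give no rate. Their experiments include Gaussian matrices and noisy observations, and they report behavior that is insensitive to the dimension and to the initial values.

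A rate of convergence in norm usually comes from an error bound, which estimates the distance to $\Omega$ by a power of the residual; see Borwein et al. [8] and, for anchored iterations, Barros et al. [9]. In the worst case the exponent deteriorates exponentially with the dimension, already for semidefinite constraints [10]. Robinson [11] gave a linear bound, whose constant is inversely proportional to the distance from the data to infeasibility.

On the other hand, Gaussian problems pass from feasibility to infeasibility through a sharp phase transition [12]. Amelunxen and Lotz [13] bounded Renegar's condition number by a constant away from the transition, and Oymak et al. [14] proved linear rates for gradient projection. These estimates degenerate as the relevant transition is approached. For noisy data and arbitrary convex sets, Han [15] determined the risk of constrained least squares when its residual stays away from zero. This leads to the following question. *Does a Gaussian operator with noisy data force one error bound, and one convergence rate, for all convex sets and all dimensions, including the instances on the transition? If so, what is the exponent of the error bound?*

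We answer this question when the second inclusion has the single solution $b$ and the noise level is bounded above and below. There are two contributions. First, for every compact convex set $C$ in a fixed ball, with probability at least $1-\delta$, either $\Omega$ is empty or

$$\operatorname{dist}(x,\Omega)\le K\min\{\|Ax-b\|^{1/3},\ m^{1/3}\|Ax-b\|\},\qquad x\in C. \tag{1}$$

Both exponents are optimal. Second, if each inclusion has a linear error bound and a solution lies in a fixed ball, we obtain rates for both algorithms of [5] in which the dimensions enter only through $d/m$. The exponent in (1) recalls the cubic law that Aldous and Percus [16] predicted for near-optimal random matchings and tours.

Sect. 2 contains the Gaussian tools, and Sect. 3 states the algorithms and assumptions. The main results are proved in Sect. 4 and applied to the SFP in Sect. 5. Sect. 6 shows that (1) is sharp.

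## 2 | PRELIMINARIES

We write $\mathbb B(x,R)$ for a closed ball and $P_C$ for the metric projection. The letters $g,g',g_0,\xi$ denote standard Gaussian vectors. Positive constants $c,K$ may change from line to line. They never depend on $C$, $m$ or $d$.

We use three standard facts [17, 18]:

- An $L$-Lipschitz function satisfies $\mathbb P(|f(g)-\mathbb Ef|\ge t)\le2e^{-t^2/2L^2}$.
- A linear map of norm at most one does not increase the Gaussian width $\mathbb E\max_{v\in T}\langle g,v\rangle$ of a set $T$.
- For $q\ge2$, the Maurey–Pisier inequality holds:

$$\|f(g)-\mathbb Ef\|_{L^q}\le K\sqrt q\,\big\|\,\|\nabla f(g)\|\,\big\|_{L^q}. \tag{2}$$

**Lemma 1** (Gordon [19]). *Let $G$ be a $k\times d$ standard Gaussian matrix, let $T\subset\mathbb B(0,\varrho)$ be nonempty and compact, and set*
$$\Lambda_k(T)=\mathbb E\max_{v\in T}\big(\langle g,v\rangle-\sqrt k\|v\|\big).$$
*For $t>0$, each of the following holds with probability at least $1-Ke^{-ct^2}$.*

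*(I) $\min_{v\in T}\|Gv\|\ge-\Lambda_k(T)-\varrho t$.*

*(II) If $T$ is convex and $\Lambda_k(T)>\varrho t$, then $GT\supset\mathbb B(0,\Lambda_k(T)-\varrho t)$.*

*Proof.* For compact sets $U,V$, Gordon's comparison in the form of [20, Theorem 3] reads
$$\mathbb P\big(\min_U\max_V\langle v,Gu\rangle<y\big)\le2\,\mathbb P\big(\min_U\max_V(\|u\|\langle g',v\rangle+\|v\|\langle g,u\rangle)\le y\big).$$
Apply it to $(T,S^{k-1})$ and, with $G^\top$, to $(S^{k-1},T)$. The variables on the right are distributed as $-Y$ and $Y$, where $Y=\max_T(\langle g,v\rangle-\|g'\|\|v\|)$ and $g'\in\mathbb R^k$. The function $Y$ is $2\varrho$-Lipschitz and $|\mathbb EY-\Lambda_k(T)|\le2\varrho$, so concentration finishes the proof. □

The next two lemmas supply the exponent in (1). The coupling in the first proof is the one familiar from convex order comparisons of stochastic integrals [21].

**Lemma 2.** *Let $S,V:\mathbb R^d\to\mathbb R^d$ be nonexpansive with $\mathbb ES(g)=\mathbb EV(g)=0$. Put $\Delta(S)=d-\mathbb E\|S(g)\|^2$ and $S^e(x)=\frac12(S(x)+S(-x))$. Then*
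$$\mathbb E\langle S^e(g),V(g)\rangle\le3\Delta(S).$$

*Proof.* Write $\Delta=\Delta(S)$, and let $w_k$ be the squared $L^2$ norm of the Hermite component of $S$ of degree $k$. Since $\sum kw_k=\mathbb E\|\nabla S\|_F^2\le d$, we have $\sum_{k\ge2}w_k\le\Delta$. The component of degree one is $Jg$, where $J=\mathbb E\nabla S$ and $\|J\|\le1$. The orthogonal polar factor $O$ of $J$ satisfies $\|J-O\|_F^2\le d-w_1\le2\Delta$. Hence
$$\mathbb E\|S^e(g)\|^2\le\Delta,\qquad\mathbb E\|S(g)-Og\|^2\le3\Delta.$$

Let $\xi,\eta$ be standard Gaussian vectors with an arbitrary joint law. Averaging $\|S(\pm\xi)-S(\eta)\|^2\le\|\pm\xi-\eta\|^2$ over both signs gives $\mathbb E\langle S^e(\xi),S(\eta)\rangle\ge-\Delta$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle S^e(\xi),-O\eta\rangle\le(1+\sqrt3)\Delta. \tag{3}$$

Take independent Brownian motions $Z,Z'$. The Clark–Ocone formula gives $V(Z_1)=\int_0^1H_t\,dZ_t$ with $\|H_t\|\le1$. By Lévy's characterization,
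$$\zeta=V(Z_1)+\int_0^1(I-H_tH_t^\top)^{1/2}\,dZ'_t$$
is standard Gaussian, and $\mathbb E[\zeta\mid Z]=V(Z_1)$. Now use (3) with $\xi=Z_1$ and $\eta=-O^\top\zeta$. □

**Lemma 3.** *Let $N:\mathbb R^d\to\mathbb R^d$ be nonexpansive. Let $g_t=(1-t)g+\sqrt{2t-t^2}\,\xi$ with $g,\xi$ independent, and put*
$$\mathcal D(t)=\mathbb E\big(\|g-g_t\|^2-\|N(g)-N(g_t)\|^2\big).$$
*Then $\mathcal D(t)\ge\frac18t^{3/2}\mathcal D(1)$ for $0<t\le1$.*

*Proof.* Assume $t<1$, and let $w_k$ now refer to $N$. Then
$$\Delta_t:=\frac{\mathcal D(t)}{2t}=\Big(d-\sum_kkw_k\Big)+\sum_{k\ge2}w_k\sum_{j=1}^{k-1}\big(1-(1-t)^j\big),$$
and the first bracket is nonnegative. Set $a_k=(1-t)^{(k-2)/2}$. By concavity in $j$, the inner sum is at least $\frac k2(1-(1-t)^{k-1})\ge\frac{k-1}2(1-a_k)$. Therefore
$$\Delta_1\le2\Delta_t+\sum_{k\ge2}(k-1)a_kw_k. \tag{4}$$

For fixed $g$, let $S_t(\xi)$ be $t^{-1/2}N(\sqrt{1-t}\,g+\sqrt t\,\xi)$ minus its mean in $\xi$. This mapping is nonexpansive and $\mathbb E\Delta(S_t)=\Delta_t$. For $0<u<1$, put $\pi_0=\sqrt{(1-t)(1-u)}$ and $\pi_1=\sqrt{tu}$. Lemma 2, averaged over $g$, gives
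$$3\Delta_t\ge\mathbb E\langle S_t^e(\xi),S_u(\xi)\rangle=\sum_k\frac{w_k}{\pi_1}\Big(\frac{(\pi_0+\pi_1)^k+(\pi_0-\pi_1)^k}2-\pi_0^k\Big)\ge\pi_1\sum_{k\ge2}\binom k2w_k\pi_0^{k-2}.$$
Divide by $\sqrt u$ and integrate over $(0,1)$. This yields $\sqrt t\sum_{k\ge2}(k-1)a_kw_k\le6\Delta_t$. By (4), $\Delta_1\le8t^{-1/2}\Delta_t$, which is the assertion. □

For a compact convex set $C\subset\mathbb B(0,1)$ and $\theta>0$, we use the notation
$$z=\theta g,\quad x=P_Cz,\quad p=z-x,\qquad z'=\theta g_t,\quad x'=P_Cz',\quad p'=z'-x'. \tag{5}$$
Put $\mathcal S(t)=\mathbb E\langle p',x'-x\rangle$. The reflection $N(g)=(x-p)/\theta$ is nonexpansive and has $\theta^2\mathcal D(t)=8\mathcal S(t)$. Moreover, $\mathcal S(1)=\mathbb E\langle p,x\rangle+\|\mathbb Ex\|^2$. Thus Lemma 3 gives
$$\mathcal S(t)\ge\tfrac18t^{3/2}\,\mathbb E\langle p,x\rangle. \tag{6}$$
The function $\psi(z)=\langle z,x\rangle-\frac12\|x\|^2$ has gradient $x$. Consequently, $\|x\|^2$, $\langle z,x\rangle$ and $\langle p,x\rangle$ are $2$-Lipschitz functions of $z$.

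## 3 | ALGORITHMS AND ASSUMPTIONS

Let $f_i$ be $\vartheta_i$-inverse strongly monotone, let $B_i$ be maximal monotone, and let $0<\gamma<2\min\{\vartheta_1,\vartheta_2\}$. The mappings $W_i=J_\gamma^{B_i}(I-\gamma f_i)$ are averaged, and their fixed points are the solutions of the two inclusions [4]. We assume the following.

**(A1)** $A=G/\sqrt m$ and $b=A\bar x+sg_0/\sqrt m$, where $G\in\mathbb R^{m\times d}$ and $g_0\in\mathbb R^m$ are independent and standard Gaussian. The point $\bar x$ is nonrandom, and $s\in[s_0,s_1]$ for fixed $0<s_0\le s_1$.

**(A2)** $C=Fix(W_1)$ is nonempty and nonrandom, $Fix(W_2)=\{b\}$, and $W_1$ is $\kappa$-averaged for a fixed $\kappa\in(0,1)$.

**(A3)** For a fixed $M$ and all $x,y$, we have $\operatorname{dist}(x,C)\le M\|x-W_1x\|$ and $\|y-b\|\le M\|y-W_2y\|$.

**(A4)** $I-F$ is a contraction on $\mathbb R^d$ with coefficient $1-a$, where $0<a\le1$.

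Thus $\Omega=\{x\in C:Ax=b\}$, and we write $r(x)=\|Ax-b\|$. Assumption (A3) concerns each inclusion separately and says nothing about how they meet. The conditions of [5] give (A4) for the mapping $F=\mu D-\tau h$ used there. The control conditions are:

**(C1)** $0<\beta_n\le\frac12$, $\beta_n\to0$ and $\beta_{n+1}^{-1}-\beta_n^{-1}\le2a$.

**(C2)** $\sigma\le\sigma_n\le1-\sigma$ for a fixed $\sigma>0$, $\alpha_n\ge0$, and $\alpha_n\|x_n-x_{n-1}\|\le\beta_n^{4/3}$.

The choice $F=I/2$, $\beta_n=1/(n+1)$, $\sigma_n=1/2$ from the experiments of [5] is allowed. For $v=(I-W_2)Au$, define
$$\mathcal L_n(u)=u-\lambda A^*v,\qquad\lambda=\sigma_n\|v\|^2/\|A^*v\|^2,$$
with $\lambda=0$ if $v=0$. This is well-defined when $\Omega\ne\emptyset$ [5, Lemma 8]. We run the algorithms of [5] without their stopping tests.

**Algorithm 1.** $\quad u_n=x_n+\alpha_n(x_n-x_{n-1}),\quad y_n=W_1(\mathcal L_n(u_n)),\quad x_{n+1}=y_n-\beta_nF(y_n)$.

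**Algorithm 2.** $\quad u_n=x_n+\alpha_n(x_n-x_{n-1}),\quad y_n=\mathcal L_n(W_1(u_n)),\quad x_{n+1}=y_n-\beta_nF(y_n)$.

Their target is the unique $x^*\in\Omega$ with $\langle Fx^*,x-x^*\rangle\ge0$ for all $x\in\Omega$.

**Lemma 4.** *Let $\Gamma\ge\max\{1,\|A\|^2\}$ and $e_n=\sqrt\Gamma\operatorname{dist}(u_n,C)+r(u_n)$. For both algorithms and all $q\in\Omega$,*
$$\|y_n-q\|^2\le\|u_n-q\|^2-c\,e_n^2/\Gamma,\qquad c=c(\kappa,M,\sigma).$$

*Proof.* Since $W_2$ is nonexpansive, $\langle v,Au-Aq\rangle\ge\frac12\|v\|^2$. Hence
$$\|\mathcal L_nu-q\|^2\le\|u-q\|^2-\lambda(1-\sigma_n)\|v\|^2\le\|u-q\|^2-c\big(\|\mathcal L_nu-u\|^2+r(u)^2/\Gamma\big).$$
Averagedness and (A3) give
$$\|W_1u-q\|^2\le\|u-q\|^2-c\big(\|W_1u-u\|^2+\operatorname{dist}(u,C)^2\big).$$
Combine these inequalities in either order. The functions $\operatorname{dist}(\cdot,C)$ and $r/\sqrt\Gamma$ are $1$-Lipschitz, so their values at the intermediate point differ from those at $u_n$ by at most the length of the first half-step. □

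## 4 | CONVERGENCE ANALYSIS

Until Theorem 1, assume (A1) with $\bar x=0$, and let $C\subset\mathbb B(0,1)$ be a polytope. Put $k=m-1$. Constants depend only on $s_0,s_1$, and by enlarging them we may assume that $m$ is large.

When $b\in AC$, let $\ell=\max\{t:tb\in AC\}$. Define the event $\mathcal E=\{b\in AC,\ \ell\le2\}$, which is null if $\dim C<m$. If $\dim C\ge m$, then almost surely $G$ has maximal rank on every face of $C$, so each facet of $GC$ is the one-to-one image of a $k$-dimensional face. Almost surely on $\mathcal E$, the ray through $b$ leaves $AC$ transversally through the relative interior of a facet. There is then a unique $\hat x\in C$ with $A\hat x=\ell b$.

We compare $(\hat x,G)$ with an explicit model. In the notation (5), call $(\theta,\nu)$ *admissible* if $\nu\in[s,2s]$ and
$$|\mathbb E\langle p,x\rangle-\nu^2|\le2m^{-1/3},\qquad|\mathbb E\langle z,x\rangle-m\theta^2|\le4m^{-1/3}. \tag{7}$$
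Since $\langle z,x\rangle=\langle p,x\rangle+\|x\|^2$, this forces $c\le m\theta^2\le K$. With an independent standard Gaussian matrix $X\in\mathbb R^{k\times d}$, put
$$\Sigma=(I+xx^\top/\nu^2)^{-1/2},\qquad\widetilde G=\begin{pmatrix}X\Sigma\\p^\top/\theta\end{pmatrix}.$$
Note that $c\|v\|\le\|\Sigma v\|\le\|v\|$. The next proof begins by summing over facets, as in Borgwardt's analysis of the simplex method [22].

**Lemma 5.** *Let $\mathcal B$ be a Borel set of pairs $(x,G)$ that is invariant under $G\mapsto OG$ for orthogonal $O$. If $\mathbb P((x,\widetilde G)\in\mathcal B)\le\epsilon$ for every admissible pair, then*
$$\mathbb P\big(\mathcal E,\ (\hat x,G)\in\mathcal B\big)\le Km^{5/2}\big(\sqrt\epsilon+e^{-cm^{1/3}}\big).$$

*Proof.* Let $\varphi_\nu$ denote the density of $N(0,\nu^2I)$ in the relevant dimension. Consider a $k$-dimensional face $E$, with direction space $V$ and normal cone $N_E\subset V^\perp$. Substitute $sg_0=Gx/\ell$ and $\nu=\ell s$. This bounds the probability by $\int_s^{2s}\sum_EI_E\,d\nu/\nu$, where
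$$I_E=\mathbb E\sum_y\int_E\langle y,Gx\rangle_+\,\varphi_\nu(Gx)\operatorname{vol}(G|_V)\,\mathbf 1_{\{G^\top y\in N_E\}}\mathbf 1_{\mathcal B}(x,G)\,dx$$
and $y$ runs over the two unit normals of $GV$.

Choose one normal at random, and choose $O$ uniformly among the orthogonal matrices with $Oy=e_m$. Write $OG=\binom X{u^\top}$. Since $G|_V$ and $G|_{V^\perp}$ are independent, $u$ is standard Gaussian on $V^\perp$ and independent of $X$. Comparing the Wishart densities with $k+1$ and $k$ degrees of freedom shows that $X$ has the standard Gaussian law weighted by $|\det X|_V|$. Hence, with $X$ standard Gaussian,
$$I_E=\frac2{\mathbb E|\det X|_V|}\int_E\int_{N_E}\langle u,x\rangle_+\,\varphi_\nu(\langle u,x\rangle)\,\varphi_1(u)\ \mathbb E\big[(\det X|_V)^2\varphi_\nu(Xx)\mathbf 1_{\mathcal B}\big]\,du\,dx.$$

The weight $\varphi_\nu(Xx)$ has total mass $(2\pi a_x^2)^{-k/2}$, where $a_x^2=\nu^2+\|x\|^2$, and it changes the law of $X$ into that of $X\Sigma$. Also,
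$$\mathbb E(\det(X\Sigma)|_V)^4\le k!(k+2)!/2\le(m\,k!)^2.$$
By the Cauchy–Schwarz inequality, the inner expectation is at most $m\,k!\,(2\pi a_x^2)^{-k/2}\sqrt{\Pi(x,u)}$. Here $\Pi(x,u)$ is the probability that $\big(x,\binom{X\Sigma}{u^\top}\big)\in\mathcal B$.

Next,
$$2^{k/2-1}\Gamma(k/2)\,(2\pi a_x^2)^{-k/2}=\int_0^\infty(2\pi\theta^2)^{-k/2}e^{-a_x^2/2\theta^2}\,\frac{d\theta}\theta.$$
Under the normalized integrand, $a_x^2/\theta^2$ has the $\chi_k^2$ law. Thus at least half of the integral comes from those $\theta$ for which
$$|m\theta^2-a_x^2|\le m^{-1/3}. \tag{8}$$
They lie in an interval $\Theta=[c/\sqrt m,K/\sqrt m]$. Since $\mathbb E|\det X|_V|=2^{k/2}\Gamma(\frac{k+1}2)/\sqrt\pi$, the duplication formula gives
$$2^{k/2-1}\Gamma(k/2)\,\mathbb E|\det X|_V|=(k-1)!.$$

Finally, substitute $z=x+\theta u$. Then $x=P_Cz$, the Jacobian is $\theta^{d-k}$, and the sets $E+N_E$ have disjoint interiors. Completing the square yields
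$$\sum_EI_E\le4mk\int_\Theta\mathbb E\left[\frac{\langle p,x\rangle_+}{\sqrt{2\pi}\,\theta\nu}\exp\Big(-\frac{(\langle p,x\rangle-\nu^2)^2}{2\theta^2\nu^2}\Big)\mathbf 1_{(8)}\sqrt{\Pi(x,p/\theta)}\right]\frac{d\theta}\theta.$$
The product of the first two factors is at most $K\sqrt m$. It is at most $K\sqrt m\,e^{-cm^{1/3}}$ unless $|\langle p,x\rangle-\nu^2|\le m^{-1/3}$. This last inequality and (8) imply $|\langle z,x\rangle-m\theta^2|\le2m^{-1/3}$. If $(\theta,\nu)$ is not admissible, concentration shows that they hold together with probability at most $2e^{-cm^{1/3}}$. If it is admissible, then $\mathbb E\sqrt\Pi\le\sqrt\epsilon$. □

**Lemma 6.** *On $\mathcal E$, outside an event of probability $Ke^{-cm^{1/3}}$,*
$$\|y-\hat x\|^3\le K\big(\|A(y-\hat x)\|+m^{-1/2}\big),\qquad\forall y\in C.$$

*Proof.* By Lemma 5, it suffices to prove this for $(x,\widetilde G/\sqrt m)$ and an admissible pair. Fix $m^{-1/3}\le t\le t_0$, where $t_0$ is a small constant. Put
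$$\omega=\theta\sqrt{2t-t^2},\qquad L=\omega\sqrt k,\qquad w=x'-(1-t)x,\qquad\mathcal S=\mathcal S(t).$$
Then $c\sqrt t\le L\le K\sqrt t$, and $\mathcal S\ge ct^{3/2}$ by (6) and (7). We have $\omega\xi=p'-(1-t)p+w$, and $\langle p',x+v-x'\rangle\le0$ for $v\in C-x$. Therefore
$$\omega\langle\xi,v\rangle\le\langle p',x'-x\rangle+|\langle p,v\rangle|+\|\Sigma^{-1}w\|\,\|\Sigma v\|,\qquad v\in C-x. \tag{9}$$

We first estimate the right side in expectation. The pair $(z,z')$ is exchangeable and $\mathbb E[z'\mid z]=(1-t)z$, so
$$\mathbb E\|x'-x\|^2=2t\,\mathbb E\langle z,x\rangle-2\mathcal S\le Kt.$$
By (7) and $t\ge m^{-1/3}$,
$$\mathbb E\|w\|^2=(1-t)\mathbb E\|x'-x\|^2+t^2\mathbb E\|x\|^2\le L^2-2\mathcal S+Kt^2.$$
Moreover, $2\langle x,w\rangle=\|x'\|^2-\|x\|^2-\|x'-x\|^2+2t\|x\|^2$. Concentration of $\|x\|^2$ and $\|x'-x\|$ gives $\mathbb E\langle x,w\rangle^2\le K(m^{-1}+t^2)\le Kt^2$. Since $\mathcal S\ge ct^{3/2}$, a small enough $t_0$ ensures
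$$\mathbb E\|\Sigma^{-1}w\|^2=\mathbb E\|w\|^2+\nu^{-2}\mathbb E\langle x,w\rangle^2\le L^2-\tfrac32\mathcal S.$$
Thus $\mathbb E\|\Sigma^{-1}w\|\le L-3\mathcal S/(4L)$, and the function
$$Y(z)=\mathbb E_\xi\big[\langle p',x'-x\rangle+4L\|\Sigma^{-1}w\|\big]$$
satisfies $\mathbb EY\le4L^2-2\mathcal S$.

Next we show that $Y$ concentrates. The function $H(z)=(\mathbb E_\xi\|x'-x\|^2)^{1/2}$ is $2$-Lipschitz, so $\|H\|_{L^q}\le K(\sqrt t+\sqrt{q/m})$. Direct expansion gives
$$\mathbb E_\xi\langle p',x'-x\rangle=\mathbb E_\xi\psi(z')-\psi(z)+t\langle z,x\rangle-\tfrac12H^2,$$
whose gradient has norm at most $3H+3t$. Since $\|\Sigma^{-1}w\|$ is $K$-Lipschitz in $z$, we get $\|\nabla Y\|\le3H+K\sqrt t$. Apply (2) with $q=c_1mt^2$ and $c_1$ small:
$$\|Y-\mathbb EY\|_{L^q}\le K\sqrt{c_1}\,t^{3/2}\le\mathcal S/(2e).$$
By Markov's inequality, $Y\le4L^2-\frac32\mathcal S$ outside an event of probability $e^{-cm^{1/3}}$.

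Fix such a $z$, and set
$$T=\{v\in C-x:\ \|\Sigma v\|=4L,\ |\langle p,v\rangle|\le\mathcal S/2\}.$$
If $T\neq\emptyset$, then (9) bounds its Gaussian width by $4L\sqrt k-\mathcal S/\omega$. Hence $\Lambda_k(\Sigma T)\le-\mathcal S/\omega$. By Lemma 1 (I), $\min_T\|X\Sigma v\|\ge\mathcal S/(2\omega)$ outside an event of probability $Ke^{-cmt}$. For $v\notin T$ we use the last row of $\widetilde G$. Altogether,
$$\|\widetilde Gv\|\ge\mathcal S/(2\theta)\ge c\sqrt m\,t^{3/2}$$
for every $v\in C-x$ with $\|\Sigma v\|=4L$. Since $C-x$ is convex and contains $0$, the same bound holds when $\|\Sigma v\|\ge4L$. A union bound over $t=2^{-j}t_0\ge m^{-1/3}$, together with $\|v\|\le2$, finishes the proof. □

**Theorem 1.** *Assume (A1). Let $C\subset\mathbb B(\bar x,R)$ be a nonrandom, nonempty compact convex set, and let $0<\delta<1$. There is $K=K(R,s_0,s_1,\delta)$ such that the following holds with probability at least $1-\delta$. Either $\Omega=\emptyset$, or there is $\rho\in[K^{-1}m^{-1/2},1]$ such that, for all $x,y\in C$,*
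$$\|x-y\|^3\le K\big(\rho+r(x)+r(y)\big), \tag{10}$$
$$\operatorname{dist}(x,\Omega)\le\frac{K\,r(x)}{(\rho+r(x))^{2/3}}. \tag{11}$$
*In the latter case (1) holds, after enlarging $K$.*

*Proof.* By translation and scaling, take $\bar x=0$ and $R=1$. It suffices to prove (10) together with
$$\mathbb B(b,\rho)\subset AC. \tag{12}$$
Indeed, following Robinson [11], let $r=r(x)>0$ and choose $y\in C$ with $Ay=b-\rho(Ax-b)/r$. The point $(\rho x+ry)/(\rho+r)$ belongs to $\Omega$, and its distance from $x$ is $r\|x-y\|/(\rho+r)$. So (10) gives (11).

*Bounded $m$.* For a unit vector $e$, integration along lines parallel to $e$ gives $\mathbb P(b\in AC,\ b+te\notin AC)\le t\sqrt m/s$. Use the $2m$ signed coordinate vectors with $t=\rho\sqrt m$. The probability that $b\in AC$ while (12) fails is at most $2\rho m^2/s$. For $m\le m_0$ we may therefore take $\rho$ constant, and then (10) is trivial.

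*Large $m$, with $C$ a polytope.* Set
$$\Phi(\nu)=\mathbb E\max_{x\in C}\Big(\frac{\langle g,x\rangle}{\sqrt m}-\sqrt{\nu^2+\|x\|^2}\Big).$$
Apply Lemma 1 to the matrix $(G,g_0)$ and the set $C\times\{-\nu\}$. There is a constant $K_0$ such that, for fixed $0<\nu\le2s$, each of the implications
$$\begin{aligned}\Phi(\nu)<-K_0m^{-1/2}&\ \Longrightarrow\ (\nu/s)b\notin AC,\\ \Phi(\nu)>K_0m^{-1/2}&\ \Longrightarrow\ \mathbb B\big((\nu/s)b,\ \Phi(\nu)-K_0m^{-1/2}\big)\subset AC\end{aligned} \tag{13}$$
fails with probability at most $\delta/4$.

If $\Phi(s)<-K_0m^{-1/2}$, we are done. Otherwise $\Phi(s/2)\ge\Phi(s)+c\ge c/2$. Hence $\mathbb B(b/2,c_2)\subset AC$ for a constant $c_2\in(0,1]$, outside probability $\delta/4$. When also $b\in AC$, convexity gives (12) with
$$\rho=\tfrac12c_2(\min\{\ell,2\}-1).$$
The number $\ell\|b\|$ is determined by $A$ and $b/\|b\|$. The variable $\log\|b\|$ is independent of these and has density at most $K\sqrt m$. Therefore $\rho\ge c\delta m^{-1/2}$ outside a further probability $\delta/4$.

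If $\ell>2$, then $\rho$ is constant and (10) is trivial. If $\ell\le2$, then $\|A(x-\hat x)\|\le r(x)+(\ell-1)\|b\|$, and $\|b\|\le2s$ outside probability $Ke^{-cm}$. Now Lemma 6 gives (10).

*General $C$.* Take increasing polytopes $C_j\subset C$ with dense union. With probability at least $1-\delta$, the conclusion holds for infinitely many $j$. Almost surely $b\notin\partial(AC)$, so $b\in AC$ implies $b\in AC_j$ for all large $j$. Pass to the limit in (10) and (12) along a subsequence on which $\rho_j$ converges. □

**Theorem 2.** *Assume (A1)–(A4) and (C1)–(C2), and fix $R>0$ and $0<\delta<1$. The set $C$ may be unbounded. With probability at least $1-\delta$, the following holds. If $\Omega$ meets $\mathbb B(\bar x,R)$, then, simultaneously for all $F$ with $\|F\bar x\|\le R$ and all initial points with $\|x_1-\bar x\|\le R$, Algorithms 1 and 2 satisfy*
$$\|x_n-x^*\|\le K\big((1+d/m)\beta_n\big)^{1/6},\qquad n\ge1.$$
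*The constant $K$ depends only on $R,s_0,s_1,\delta,\kappa,M,a,\sigma,\beta_1$.*

*Proof.* The mapping $F$ is $2$-Lipschitz and $a$-strongly monotone, and $I-\beta_nF$ is $(1-a\beta_n)$-Lipschitz. For $q\in\Omega\cap\mathbb B(\bar x,R)$, we obtain $\|x^*-q\|\le3R/a$ and
$$\|x_{n+1}-q\|\le(1-a\beta_n)\|x_n-q\|+\beta_n(1+3R).$$
Thus $x^*,x_n,u_n,y_n$ and $P_Cu_n$ lie in $\mathbb B(\bar x,R')$ for some $R'=R'(R,a)$.

With probability at least $1-\delta$, the conclusion of Theorem 1 holds for $C\cap\mathbb B(\bar x,R')$, and $\max\{1,\|A\|^2\}\le\Gamma:=K(1+d/m)$. In the notation of Lemma 4, $r(P_Cu_n)\le e_n$ and $\operatorname{dist}(u_n,C)\le K\min\{1,e_n\}$. Therefore
$$\|u_n-x^*\|\le K(\rho+e_n)^{1/3},\qquad\operatorname{dist}(u_n,\Omega)\le\frac{Ke_n}{(\rho+e_n)^{2/3}}. \tag{14}$$

Put $\epsilon_n=\Gamma\beta_n$. If $\rho+e_n\le\sqrt{\epsilon_n}$, the first inequality in (14) gives
$$\|x_{n+1}-x^*\|^2\le(\|u_n-x^*\|+K\beta_n)^2\le K\epsilon_n^{1/3}. \tag{15}$$
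Otherwise, the second gives
$$\operatorname{dist}(x_{n+1},\Omega)\le\operatorname{dist}(u_n,\Omega)+K\beta_n\le Ke_n\epsilon_n^{-1/3}+K\beta_n.$$
The variational inequality for $x^*$ implies $\langle Fx^*,x^*-x_{n+1}\rangle\le K\operatorname{dist}(x_{n+1},\Omega)$. Using Lemma 4 and (C2), we get
$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le(1-a\beta_n)\|y_n-x^*\|^2+2\beta_n\langle Fx^*,x^*-x_{n+1}\rangle\\&\le(1-a\beta_n)\|x_n-x^*\|^2+K\beta_n^{4/3}+\beta_n\big(Ke_n\epsilon_n^{-1/3}-ce_n^2/\epsilon_n\big)\\&\le(1-a\beta_n)\|x_n-x^*\|^2+K\beta_n\epsilon_n^{1/3}.\end{aligned} \tag{16}$$
By (C1), $\epsilon_{n+1}^{1/3}\ge(1-\frac23a\beta_n)\epsilon_n^{1/3}$. Induction with (15) and (16) gives $\|x_n-x^*\|^2\le K'\epsilon_n^{1/3}$ for a large enough constant $K'$. □

*Remark 1.* (I) For the Halpern iteration under a Hölder error bound of exponent $1/3$, the general estimate of [9] has order $\beta_n^{1/10}$. The order $\beta_n^{1/6}$ uses the additional information in (10): a problem that is close to infeasibility has a small solution set.

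(II) The noise cannot be removed from Theorem 1. If $s=0$, $d=m$ and $C=\mathbb B(\bar x,1)$, then $\Omega=\{\bar x\}$, while the least singular value of $A$ tends to zero in probability.

(III) The set $\{b\}$ cannot be replaced by an arbitrary convex set. Take $\bar x=0$, $C=[-1,1]$ and $Q=\{y:y_1=b_1\}$. With probability bounded below, the solution is unique and $\operatorname{dist}(Ax,Q)\le Km^{-1/2}$ on all of $C$.

## 5 | THEORETICAL APPLICATIONS

Take $f_1=f_2=0$, $B_1=N_C$ and $B_2=N_{\{b\}}$. Then the SMVIP becomes the SFP with $Q=\{b\}$, and (A2)–(A3) hold with $\kappa=1/2$ and $M=1$. Theorem 2 therefore applies to every nonrandom closed convex set, with the same constant. Examples are the $\ell_1$ ball of signal recovery, the nonnegative orthant and the positive semidefinite cone. Dropping the inertial and descent terms gives the adaptive CQ algorithm of [3].

**Theorem 3.** *Assume (A1), let $C$ be nonrandom, closed and convex, and let $\sigma\le\sigma_n\le1-\sigma$. Consider*
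$$x_{n+1}=P_C\Big(x_n-\frac{\sigma_n\|Ax_n-b\|^2}{\|A^*(Ax_n-b)\|^2}A^*(Ax_n-b)\Big),$$
*where the fraction is zero if $Ax_n=b$. With probability at least $1-\delta$, if $\Omega$ meets $\mathbb B(\bar x,R)$, then every sequence started in $\mathbb B(\bar x,R)$ converges to some $x_\infty\in\Omega$, and*
$$\|x_n-x_\infty\|\le K\min\Big\{\Big(\frac{1+d/m}n\Big)^{1/4},\ \exp\Big(-\frac{cn}{(1+d/m)m^{2/3}}\Big)\Big\}.$$
*The constants depend only on $R,s_0,s_1,\delta,\sigma$.*

*Proof.* Here $u_n=x_n$ and $y_n=x_{n+1}$. By Lemma 4 the sequence is Fejér monotone with respect to $\Omega$, so $x_n$ and $P_Cx_n$ stay in $\mathbb B(\bar x,3R)$. The second inequality in (14) follows as before. With $d_n=\operatorname{dist}(x_n,\Omega)$, it gives $e_n\ge c\max\{d_n^3,m^{-1/3}d_n\}$. Hence
$$d_{n+1}^2\le d_n^2-\frac c\Gamma\max\{d_n^6,\ m^{-2/3}d_n^2\}.$$
Both bounds follow for $d_n$. Fejér monotonicity then gives convergence and $\|x_n-x_\infty\|\le2d_n$. □

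## 6 | AN EXTREMAL EXAMPLE

**Theorem 4.** *Let $d=4m$, $\bar x=0$ and $C=[-d^{-1/2},d^{-1/2}]^d$. For every $0<\delta<1$ there is $K$ with the following property. For all large $m$ there is $s\in[1,2]$ such that, under (A1) and with probability at least $1-\delta$, the set $\Omega$ is nonempty and some $y\in C$ satisfies*
$$\operatorname{dist}(y,\Omega)\ge m^{-1/6},\qquad r(y)\le Km^{-1/2}.$$
*Consequently, the exponent of the residual in the first bound of (1) cannot be increased, and the power of $m$ in the second cannot be decreased.*

*Proof.* We have $\Phi(1)\ge2\sqrt{2/\pi}-\sqrt2>0$ and $\Phi(2)\le2\sqrt{2/\pi}-2<0$. Choose $s\in[1,2]$ with $\Phi(s)=2K_0m^{-1/2}$. On $[1,\infty)$, the function $\Phi$ decreases at rate at least $1/\sqrt2$. By (13), $b\in AC$ and $\ell\le1+6K_0m^{-1/2}$ outside probability $\delta/2$. Lemma 6 then gives, outside a further probability $o(1)$,
$$\Omega\subset\mathbb B(\hat x,K_1m^{-1/6}),\qquad r(\hat x)\le K_1m^{-1/2}. \tag{17}$$

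Let $\epsilon=K_2m^{-1/6}$, with $K_2\ge1$ fixed. We claim that for large $m$ and every admissible pair, outside probability $Ke^{-cm^{1/3}}$, there is $v\in C-x$ with
$$\|v\|\ge c_3\epsilon,\qquad\|\widetilde Gv\|\le K_3\sqrt m\,\epsilon^3, \tag{18}$$
where $c_3,K_3$ are absolute constants. Lemma 5 transfers this claim to $(\hat x,G)$. Choosing $K_2$ with $c_3K_2\ge K_1+1$, we obtain the theorem from (17) with $y=\hat x+v$.

To prove the claim, let $J$ be a large absolute constant and put
$$\omega=\epsilon/\sqrt d,\qquad q_i=d^{-1/2}-|z_i|,\qquad I_0=\{i:q_i>0\},\qquad I_1=\{i:-J\omega\le q_i\le0\}.$$
Gaussian integration by parts gives $\theta^2\mathbb E|I_0|=\mathbb E\langle z,x\rangle$, so $\mathbb E|I_0|=m+O(m^{2/3})$ by (7). The density of $\sqrt d\,q_i$ is bounded above, and it is bounded below near zero. By Hoeffding's inequality, outside probability $Ke^{-c\epsilon^2m}$,
$$\big||I_0|-m\big|\le2\epsilon m,\qquad\sum_{i\in I_0}e^{-q_i^2/2\omega^2}\le K\epsilon m,\qquad cJ\epsilon m\le|I_1|\le KJ\epsilon m, \tag{19}$$
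with $c,K$ independent of $J$.

Fix such a $z$, and choose $I_2\subset I_1$ with $|I_2|=\lceil\epsilon m\rceil$. Define a box $T=\prod T_i\subset C-x$ by
$$T_i=\begin{cases}[-q_i,q_i],&i\in I_0,\\-\operatorname{sign}(z_i)\,[0,\omega],&i\in I_1\setminus I_2,\\\{-\operatorname{sign}(z_i)\,\omega\},&i\in I_2,\\\{0\},&\text{otherwise.}\end{cases}$$
Since $\sqrt k\|v\|\le\|v\|^2/(2\omega)+\omega k/2$,
$$\Lambda_k(T)\ge\sum_i\mathbb E\max_{v_i\in T_i}\Big(g_iv_i-\frac{v_i^2}{2\omega}\Big)-\frac{\omega k}2.$$
For $i\in I_0$, the summand equals $\frac\omega2(1-\mathbb E(|g_i|-q_i/\omega)_+^2)$, which is at least $\frac\omega2(1-e^{-q_i^2/2\omega^2})$. For $i\in I_1\setminus I_2$, it is at least $\omega\mathbb E(g_i-\frac12)_+\ge\omega/6$. For $i\in I_2$, it equals $-\omega/2$. By (19), a large enough $J$ gives $\Lambda_k(T)\ge\epsilon^2\sqrt m$.

The matrix $I-\Sigma$ has rank at most one, both $I-\Sigma$ and $\Sigma$ have norm at most one, and $T\subset\mathbb B(0,2)$. Hence $\Lambda_k(\Sigma T)\ge\epsilon^2\sqrt m-2$. By Lemma 1 (II), outside probability $Ke^{-cm^{1/3}}$, some $v\in T$ satisfies $X\Sigma v=0$. Since $p$ vanishes on $I_0$,
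$$\|\widetilde Gv\|=|\langle p,v\rangle|/\theta\le|I_1|J\omega^2/\theta\le K_3\sqrt m\,\epsilon^3.$$

It remains to bound $\|v\|$ from below. Let $U=\Sigma\mathbb R^{I_0\cup I_1}$. The space $U_0=U\cap\ker X$ is a uniformly distributed subspace of $U$, with $\dim U_0\le K\epsilon m$ and $\dim U\ge m$. Let $e$ be the unit vector along the restriction of $v$ to $I_2$. It does not depend on $X$. By concentration on the sphere, $\|P_{U_0}\Sigma^{-1}e\|\le K\sqrt\epsilon$ outside probability $Ke^{-c\epsilon m}$. As $\Sigma v\in U_0$,
$$\tfrac12\epsilon^{3/2}\le\omega\sqrt{|I_2|}=\langle\Sigma^{-1}e,\Sigma v\rangle\le K\sqrt\epsilon\,\|v\|.$$
This proves (18). □

## 7 | CONCLUSION

For a Gaussian operator and one observation with non-vanishing Gaussian noise, every compact convex constraint in a fixed ball obeys the same cube-root error bound on consistent instances, outside an event of prescribed small probability. The bound holds through the phase transition, where a cube shows that it is sharp. When each inclusion has a linear error bound and a solution lies in a fixed ball, both algorithms of [5] have a rate of convergence in norm that depends on the dimensions only through $d/m$. We have not shown that the exponents $1/6$ and $1/4$ in Theorems 2 and 3 are optimal.
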